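\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ED}{\mathbb{E}_{\mathcal{D}}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\BH}{\mathcal{B}^{\mathcal{H}}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Jhat}{\widehat{J}}
\newcommand{\xihat}{\widehat{\xi}}
\newcommand{\Vs}{V_{\mathcal{S}}^{\pi_e}}
\newcommand{\Vsh}{V_{\mathcal{S},h}^{\pi_e}}
\newcommand{\Vf}{V_{\mathcal{F}}}
\newcommand{\SigH}{\Sigma_{\mathcal{H},h}}
\newcommand{\SigF}{\Sigma_{\mathcal{F},h}^{R}}
\newcommand{\CH}{C_{\mathcal{H},2}}
\newcommand{\CF}{C_{\mathcal{F},\infty}}
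\newcommand{\Cb}{\bar{C}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\be}{\mathbf{b}_h^{\pi_e}}

\title{On the Guarantee of Future-dependent Value Functions for OPE:\\
A Proof by One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{zhang2024} on off-policy evaluation in POMDPs: under \emph{belief coverage} and \emph{outcome coverage}, a minimax estimator built on future-dependent value functions has error polynomial in the horizon. The original proof establishes convergence of the inner maximizer and then of the Bellman error, and it uses three concentration arguments. We show that neither convergence statement is needed. We add to the estimation error a loss difference whose empirical mean is nonnegative by the definition of the estimator, and bound one exponential moment of the sum. This proves the full theorem with an explicit constant. The only probabilistic tools are Markov's inequality and a union bound.
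\end{abstract}

\section{Introduction and Related Works}\label{sec:intro}

In off-policy evaluation (OPE), a learner holds episodes logged by a \emph{behavior policy} $\pi_b$ and must report the expected return of an \emph{evaluation policy} $\pi_e$. Partial observability makes this hard. Reweighting whole episodes, or treating histories as states, brings in a product of action-probability ratios that can be exponential in the horizon. \citet{uehara2023} introduced \emph{future-dependent value functions} (FDVFs) and a minimax estimator to avoid that product. \citet[Theorem~7]{zhang2024} then identified two coverage conditions under which the error of this estimator is fully polynomial.

Their proof, which adapts that of \citet{uehara2023}, works through the minimax problem from the inside out. Bernstein's inequality and a quadratic inequality show that the inner maximizer converges for every candidate value function. This rate is substituted back to approximate the empirical objective. A second use of Bernstein's inequality and a second quadratic inequality bound the Bellman error of the outer minimizer. Effective history weights convert the Bellman error into a bias, and Hoeffding's inequality handles the final sample average. Analyses of related minimax estimators \citep{dikkala2020,uehara2021} also aim first at a mean-squared residual, which they reach by localized empirical-process bounds. The theorem, however, is about a single number. \emph{Can its error be bounded directly, without first showing that any learned function converges?}

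We show that it can, and that the direct argument is much shorter. Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item We replace all the statistical stages above by \textit{\textbf{one exponential moment}} (Section~\ref{sec:moment}). The quadratic penalty in the objective creates a negative drift, which pays for the noise of the objective and the bias of the estimate in the same calculation.
\item We obtain a self-contained proof of the theorem for the same estimator, with no added assumption and the same dependence on every parameter (Theorem~\ref{thm:main}). The two deterministic facts that it needs are due to \citet{zhang2024}. We reprove them in a few lines, without constructing history weights (Section~\ref{sec:coverage}).
\end{enumerate}
The whole proof consists of Eq.~\eqref{eq:compare} and Appendices~\ref{app:coverage} and~\ref{app:moment}. Appendix~\ref{app:related} credits the ideas on which it draws.

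\section{Preliminaries}\label{sec:prelim}

\paragraph{POMDP Setup.}
The horizon is $H$, and the spaces of latent states, observations and actions are finite. States and observations are layered by time step. An episode starts from $s_1\sim d_1$. At step $h$ the state emits $o_h\sim\mathbb{O}(\cdot\mid s_h)$, the agent takes $a_h$ and earns $r_h=R(o_h,a_h)\in[0,1]$, and the state moves to $s_{h+1}\sim\mathbb{T}(\cdot\mid s_h,a_h)$. States are never observed. Both $\pi_b$ and $\pi_e$ are \emph{memoryless}, meaning that $a_h$ is drawn from a distribution determined by $o_h$.

\paragraph{Histories and Futures.}
At step $h$ the history is $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$ and the future is $f_h=(o_h,a_h,\dots,o_H,a_H)$. Under a memoryless policy they are independent given $s_h$. Conditioning on $s_h$ means starting the process there, so it is defined for every state. We only consider histories that are possible under $\pi_b$. The \emph{belief vector} and the \emph{outcome vector} are
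\[
\bfb(\tau_h)=\big[\Pr\nolimits_{\pi_b}(s_h=s\mid\tau_h)\big]_s,
\qquad
\bfu(f_h)=\big[\Pr\nolimits_{\pi_b}(f_h\mid s_h=s)\big]_s .
\]

\paragraph{Off-policy Evaluation.}
The target is $J:=\E_{\pi_e}[\sum_{h}r_h]$, and the data $\mathcal{D}$ are $n$ independent episodes of $\pi_b$. We write $\E$ for expectation under $\pi_b$ and $\ED$ for the average over $\mathcal{D}$. The vector $\be$ is the law of $s_h$ under $\pi_e$. The vector $\Vsh$ lists the latent values $\Vs(s_h):=\E_{\pi_e}[\sum_{k\ge h}r_k\mid s_h]$.

\begin{assumption}[Action coverage]\label{asm:action}
The policy $\pi_b$ is known, and $\pi_e(a\mid o)\le C_\mu\,\pi_b(a\mid o)$ for all $o,a$.
\end{assumption}
This assumption is in force throughout. The ratio $\mu_h:=\pi_e(a_h\mid o_h)/\pi_b(a_h\mid o_h)$ then lies in $[0,C_\mu]$ and has $\E[\mu_h\mid\tau_h]=1$. In particular, $C_\mu\ge1$.

\paragraph{Other Notation.}
Sums over $h$ run from $1$ to $H$, and all value functions vanish at step $H+1$. For a function $\xi$ of histories, $\|\xi\|^2:=\sum_h\E[\xi(\tau_h)^2]$. \citet{zhang2024} take the two covariance matrices of Section~\ref{sec:fdvf} to be invertible. We also allow a singular $\Sigma$. In that case $\Sigma^{-1}y$ denotes a fixed solution of $\Sigma x=y$, and its existence is part of the assumption in which it appears.

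\section{Future-dependent Value Functions}\label{sec:fdvf}

This section recalls the estimator of \citet{uehara2023} and the guarantee of \citet{zhang2024}.

\begin{definition}[FDVF]
A function $V$ of futures is an FDVF if $\E[V(f_h)\mid s_h]=\Vs(s_h)$ for all $h$ and $s_h$.
\end{definition}

\paragraph{Finite Sample Learning.}
For a function $V$ of futures and a function $\xi$ of histories, define the temporal difference, the Bellman residual and the per-episode loss by
\begin{gather*}
G_hV:=\mu_h\big(r_h+V(f_{h+1})\big)-V(f_h),
\qquad
(\BH V)(\tau_h):=\E[G_hV\mid\tau_h],\\
\ell(V,\xi):=\sum_h\xi(\tau_h)\Big(G_hV-\tfrac12\xi(\tau_h)\Big).
\end{gather*}
Given finite classes $\Vcal$ and $\Xi$ of such functions, the estimator is
\begin{equation}\label{eq:estimator}
\Vhat\in\argmin_{V\in\Vcal}\,\max_{\xi\in\Xi}\ED[\ell(V,\xi)],
\qquad
\Jhat:=\ED[\Vhat(f_1)].
\end{equation}
Let $C_\Vcal:=\max_{V\in\Vcal}\|V\|_\infty$, $C_\Xi:=\max_{\xi\in\Xi}\|\xi\|_\infty$ and $\Cb:=\max\{C_\Vcal+1,C_\Xi\}$.

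\begin{assumption}[Realizability]\label{asm:real}
The class $\Vcal$ contains an FDVF, which we call $V^\star$.
\end{assumption}

\begin{assumption}[Bellman completeness]\label{asm:complete}
$\BH V\in\Xi$ for every $V\in\Vcal$.
\end{assumption}

\paragraph{Coverage.}
Let $R^+(f_h):=\sum_{k\ge h}r_k$ and $\bar\bfu(f_h):=\bfu(f_h)/\|\bfu(f_h)\|_1$, with $0/0:=0$. Put
\[
\SigH:=\E\big[\bfb(\tau_h)\bfb(\tau_h)^\top\big],
\qquad
\SigF:=\sum_{f_h}R^+(f_h)\,\bfu(f_h)\bar\bfu(f_h)^\top .
\]

\begin{assumption}[$L_2$ belief coverage]\label{asm:belief}
$(\be)^\top\SigH^{-1}\be\le\CH$ for every $h$.
\end{assumption}

\begin{assumption}[$L_\infty$ outcome coverage]\label{asm:outcome}
$\|(\SigF)^{-1}\Vsh\|_\infty\le\CF$ for every $h$.
\end{assumption}

The ranges of the two classes are measured against the particular FDVF constructed by \citet{zhang2024}, which need not equal $V^\star$:
\begin{equation}\label{eq:VF}
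\Vf(f_h):=R^+(f_h)\,\bar\bfu(f_h)^\top(\SigF)^{-1}\Vsh .
\end{equation}

\begin{theorem}[{\citealp[Theorem~7]{zhang2024}}]\label{thm:main}
Let Assumptions~\ref{asm:action} and \ref{asm:real}--\ref{asm:outcome} hold. Suppose that $C_\Vcal\le c_0\|\Vf\|_\infty$ and $C_\Xi\le c_0(\|\Vf\|_\infty+1)$ for a constant $c_0\ge1$. Then for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\Jhat-J|\le 21\,c_0\,H^2(\CF+1)\sqrt{\frac{\CH\,C_\mu\log(2|\Vcal||\Xi|/\delta)}{n}} .
\]
\end{theorem}

The original statement leaves the leading constant unspecified and absorbs the factor $2$ in the logarithm into it; see Appendix~\ref{app:constant}. We prove the theorem in the next two sections, of which only the second involves data.

\section{Range and Bias under Coverage}\label{sec:coverage}

Each coverage condition has one job. Outcome coverage bounds the range of the classes.

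\begin{lemma}[Range]\label{lem:range}
In the setting of Theorem~\ref{thm:main}, $\Cb\le c_0H(\CF+1)$.
\end{lemma}

Belief coverage bounds the bias of a fixed $V$, linearly in the norm of its residual.

\begin{lemma}[Bias]\label{lem:bias}
Every FDVF $V$ has $\BH V=0$ and $\E[V(f_1)]=J$. Under Assumption~\ref{asm:belief}, we have $\CH\ge1$, and every function $V$ of futures satisfies
\begin{equation}\label{eq:bias}
\big|\E[V(f_1)]-J\big|\le\sqrt{H\CH}\;\|\BH V\| .
\end{equation}
\end{lemma}

Both proofs are in Appendix~\ref{app:coverage}. The first is H\"older's inequality. The second is a telescoping sum followed by the Cauchy--Schwarz inequality.

\section{One Exponential Moment}\label{sec:moment}

\subsection{A Nonnegative Loss Difference}

For $V\in\Vcal$ and $\xi\in\Xi$, consider the following function of one episode:
\[
X_{V,\xi}:=\ell(V^\star,\xi)-\ell(V,\BH V).
\]
Let $\xihat$ maximize $\ED[\ell(V^\star,\xi)]$ over $\Xi$. Completeness and then the optimality of $\Vhat$ give
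\[
\ED[\ell(\Vhat,\BH\Vhat)]
\le\max_{\xi\in\Xi}\ED[\ell(\Vhat,\xi)]
\le\ED[\ell(V^\star,\xihat)].
\]
Hence, on every dataset,
\begin{equation}\label{eq:compare}
\ED\big[X_{\Vhat,\xihat}\big]\ge0 .
\end{equation}
We use nothing else about the minimax problem.

\subsection{Adding the Estimation Error}

By Eq.~\eqref{eq:compare}, adding a positive multiple of $\ED[X_{\Vhat,\xihat}]$ to $\pm(\Jhat-J)$ can only increase it. We therefore study
\begin{equation}\label{eq:W}
W_{V,\xi,t}:=t\big(V(f_1)-J\big)+\frac{X_{V,\xi}}{100K},
\qquad\text{where } K:=H\Cb^2C_\mu .
\end{equation}
To see why the added term helps, fix $(V,\xi)$ and write $\rho^2=\|\xi\|^2+\|\BH V\|^2$. The mean of $X_{V,\xi}$ is $-\rho^2/2$. Its second moment is $O(K\rho^2)$, so at the scale chosen in Eq.~\eqref{eq:W} its noise uses up at most half of this drift. The bias of $V(f_1)$ is at most linear in $\rho$, so the other half absorbs it when we complete the square. What remains does not depend on $\rho$, and good and bad candidates obey the same bound.

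\begin{lemma}[Exponential moment]\label{lem:moment}
Let Assumptions~\ref{asm:real}--\ref{asm:belief} hold, and put $\sigma:=H\Cb\sqrt{\CH C_\mu}$. For all $V\in\Vcal$, $\xi\in\Xi$ and $|t|\le1/(4\Cb)$,
\[
\E\big[\exp(W_{V,\xi,t})\big]\le\exp(108\,\sigma^2t^2).
\]
\end{lemma}

The calculation is in Appendix~\ref{app:mgf}. Markov's inequality turns it into a tail bound for the estimate itself (Appendix~\ref{app:tail}).

\begin{theorem}\label{thm:tail}
Under Assumptions~\ref{asm:real}--\ref{asm:belief}, for every $\varepsilon>0$,
\[
\Pr\big(|\Jhat-J|>\varepsilon\big)\le2|\Vcal||\Xi|\exp\Big(-\frac{n\varepsilon^2}{432\,\sigma^2}\Big).
\]
\end{theorem}

Theorem~\ref{thm:main} is this bound with Lemma~\ref{lem:range} substituted for $\Cb$ (Appendix~\ref{app:main}).

\section{Conclusion and Future Work}

The polynomial guarantee for the minimax FDVF estimator follows from one comparison and one exponential moment. We have not revisited the weight-based algorithm of \citet[Theorem~9]{zhang2024}, which is a different estimator and has no quadratic penalty. Our second-moment bound, like theirs, pays a factor of $H$ because the temporal differences of an episode share a future and need not be martingale differences. It would be interesting to find conditions on $\Vcal$ that remove this factor.

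\appendix

\section{Related Literature}\label{app:related}

\paragraph{OPE in POMDPs.}
The coverage conditions and the content of Lemmas~\ref{lem:range} and~\ref{lem:bias} come from \citet[Lemmas~1, 5 and~6]{zhang2024}. Later work turns to policies with memory. It studies history-dependent evaluation policies \citep{zhang2025}, covers of the belief space \citep{zhu2026}, and lower bounds under history-dependent logging \citep{jajoo2026,luo2026}. We are not aware of an earlier simplification of the proof of Theorem~\ref{thm:main}.

\paragraph{Minimax Estimation.}
The closest analysis is that of \citet{dikkala2020} for conditional moment models; see \citet{uehara2021} for MDPs. From it we take the comparison behind Eq.~\eqref{eq:compare}, which tests the estimator against its own residual and compares the result with the objective at the truth. That analysis covers infinite classes, uses star-shaped test classes and localized Rademacher complexities, and ends with a bound on the residual. Even if it is specialized to finite classes, it needs a variance-dependent uniform deviation bound, a rate for the residual, and a separate concentration bound for $\ED[\Vhat(f_1)]$ to reach Theorem~\ref{thm:main}. Placing the estimation error inside Eq.~\eqref{eq:W} replaces these three steps by Lemma~\ref{lem:moment}.

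\paragraph{Exponential Moments.}
Applying the Chernoff method directly to an excess loss is a standard route to fast rates \citep{mehta2014,vanerven2015}. Letting a negative quadratic term absorb noise is the idea of offset complexities \citep{liang2015}. A value term and a squared loss share an exponent in the posterior sampling methods of \citet{zhang2022} and \citet{dann2021}. There the value term belongs to the algorithm and drives exploration. Here it appears only in the analysis, with both signs.

\section{Discussions and Extensions}

The proof of Theorem~\ref{thm:main} does not rely on this appendix.

\subsection{The Constant in the Logarithm}\label{app:constant}

Write $N=|\Vcal||\Xi|$. \citet{zhang2024} prove their bound with $\log(4N/\delta)$ and state it with $\log(N/\delta)$. If $N\ge2$ or $\delta\le1/2$, then $\log(2N/\delta)\le2\log(N/\delta)$, so Theorem~\ref{thm:main} gives the stated form with constant $30c_0$. When $N=1$ and $\delta\to1$, some constant inside the logarithm is necessary. For example, take $H=n=1$, one state, one action, and two equally likely observations with rewards $1/2$ and $1$. With $\Vcal=\{R\}$ and $\Xi=\{0\}$, the error is always $1/4$, whereas $\log(1/\delta)\to0$.

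\subsection{Recovering the Bellman Error Rate}

The intermediate result of the original proof is the case $t=0$ of our calculation. By Eq.~\eqref{eq:drift} and Markov's inequality, a fixed pair has $\ED[X_{V,\xi}]\ge0$ with probability at most $\exp(-n\|\BH V\|^2/(400K))$. A union bound and Eq.~\eqref{eq:compare} then give $\|\BH\Vhat\|^2\le400K\log(N/\delta)/n$ with probability at least $1-\delta$.

\section{Proofs for Section~\ref{sec:coverage}}\label{app:coverage}

\subsection{Proof of Lemma~\ref{lem:range}}

In Eq.~\eqref{eq:VF} we have $0\le R^+(f_h)\le H$ and $\|\bar\bfu(f_h)\|_1\le1$. Assumption~\ref{asm:outcome} thus gives $\|\Vf\|_\infty\le H\CF$, and so $\Cb\le c_0(H\CF+1)\le c_0H(\CF+1)$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $v(s_h):=\E[V(f_h)\mid s_h]$ and $\theta_h(s_h):=\E[G_hV\mid s_h]$. The factor $\mu_h$ changes the law of $a_h$ from $\pi_b$ to $\pi_e$, and $f_{h+1}$ depends on the past only through $s_{h+1}$. Therefore
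\begin{equation}\label{eq:theta}
\theta_h(s_h)=\E_{\pi_e}[r_h+v(s_{h+1})\mid s_h]-v(s_h).
\end{equation}
Viewing $\theta_h$ as a vector, we obtain
\begin{equation}\label{eq:identities}
J-\E[V(f_1)]=\sum_h\langle\be,\theta_h\rangle,
\qquad
(\BH V)(\tau_h)=\langle\bfb(\tau_h),\theta_h\rangle .
\end{equation}
The first identity follows by averaging Eq.~\eqref{eq:theta} under $\pi_e$ and telescoping. The second holds because $G_hV$ is a function of $f_h$, which is independent of $\tau_h$ given $s_h$. If $V$ is an FDVF, then $v=\Vs$, and the Bellman equation gives $\theta_h=0$. This proves the first claim.

Next let $x=\SigH^{-1}\be$, so that $x^\top\SigH x\le\CH$. For any vector $\theta$, Cauchy--Schwarz gives
\[
\langle\be,\theta\rangle^2=(x^\top\SigH\theta)^2
\le\CH\,\theta^\top\SigH\theta
=\CH\,\E\big[\langle\bfb(\tau_h),\theta\rangle^2\big].
\]
Taking the all-ones vector shows that $\CH\ge1$. Taking $\theta=\theta_h$ and using Eq.~\eqref{eq:identities} gives
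\[
\big(J-\E[V(f_1)]\big)^2\le H\sum_h\langle\be,\theta_h\rangle^2\le H\CH\|\BH V\|^2. \tag*{\qedsymbol}
\]

\section{Proofs for Section~\ref{sec:moment}}\label{app:moment}

We use the following bound twice. Lemma~\ref{lem:bias} gives $|J|=|\E[V^\star(f_1)]|\le\Cb$, so
\begin{equation}\label{eq:trivial}
|V(f_1)-J|\le2\Cb\qquad\text{for all }V\in\Vcal\text{ and all }f_1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:mgf}

\paragraph{Moments of the Loss.}
For any pair in $\Vcal\times\Xi$, we have $|G_hV-\frac12\xi(\tau_h)|\le\Cb(\mu_h+\frac32)$. The positive variable $\mu_h+\frac32$ is at most $\frac52C_\mu$ and has mean $\frac52$ given $\tau_h$. Its second moment given $\tau_h$ is therefore at most $\frac{25}{4}C_\mu$. Conditioning the $h$-th term on $\tau_h$, and using $(\sum_h z_h)^2\le H\sum_h z_h^2$ for the last bound, we get
\begin{gather*}
\E[\ell(V,\xi)]=\sum_h\E\big[\xi(\tau_h)(\BH V)(\tau_h)\big]-\tfrac12\|\xi\|^2,\\
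|\ell(V,\xi)|\le\tfrac52K,
\qquad
\E[\ell(V,\xi)^2]\le\tfrac{25}{4}K\|\xi\|^2 .
\end{gather*}
Apply this to $(V^\star,\xi)$ and $(V,\BH V)$, which both lie in $\Vcal\times\Xi$, and recall that $\BH V^\star=0$. With $\rho^2:=\|\xi\|^2+\|\BH V\|^2$, the difference $X=X_{V,\xi}$ satisfies
\begin{equation}\label{eq:X}
\E[X]=-\tfrac12\rho^2,
\qquad
|X|\le5K,
\qquad
\E[X^2]\le\tfrac{25}{2}K\rho^2 .
\end{equation}

\paragraph{Completing the Square.}
Write $W=W_{V,\xi,t}$. Eqs.~\eqref{eq:bias}, \eqref{eq:trivial} and~\eqref{eq:X}, together with $(a+b)^2\le2a^2+2b^2$, give
\[
|W|\le\frac12+\frac1{20},
\qquad
\E[W]\le|t|\sqrt{H\CH}\,\rho-\frac{\rho^2}{200K},
\qquad
\E[W^2]\le8\Cb^2t^2+\frac{\rho^2}{400K}.
\]
Since $e^w\le1+w+w^2$ for $|w|\le1$, and $\log y\le y-1$,
\begin{align}
\log\E[e^W]\le\E[W]+\E[W^2]
&\le8\Cb^2t^2+|t|\sqrt{H\CH}\,\rho-\frac{\rho^2}{400K}\label{eq:drift}\\
&\le8\Cb^2t^2+100KH\CH\,t^2 .\notag
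\end{align}
The last step maximizes the quadratic over $\rho$. Finally, $KH\CH=\sigma^2$, and $\Cb\le\sigma$ because $H,\CH,C_\mu\ge1$. The right-hand side is thus at most $108\sigma^2t^2$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

By Eq.~\eqref{eq:trivial} the error never exceeds $2\Cb$, so we may assume $\varepsilon\le2\Cb$. Then $t:=\varepsilon/(216\sigma^2)$ is at most $1/(4\Cb)$. If $|\Jhat-J|>\varepsilon$, Eq.~\eqref{eq:compare} shows that for one of the two signs,
\[
\ED\big[W_{\Vhat,\xihat,\pm t}\big]\ge\pm t(\Jhat-J)>t\varepsilon .
\]
For a fixed pair $(V,\xi)$ and a fixed sign, Markov's inequality, the independence of the episodes and Lemma~\ref{lem:moment} give
\[
\Pr\big(\ED[W_{V,\xi,\pm t}]>t\varepsilon\big)
\le\exp\big(-nt\varepsilon+108\,n\sigma^2t^2\big)
=\exp\Big(-\frac{n\varepsilon^2}{432\,\sigma^2}\Big).
\]
Summing over the $2|\Vcal||\Xi|$ choices of pair and sign proves the theorem. \qed

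\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In Theorem~\ref{thm:tail}, take $\varepsilon=21\sigma\sqrt{\log(2|\Vcal||\Xi|/\delta)/n}$. Since $21^2\ge432$, the failure probability is at most $\delta$. By Lemma~\ref{lem:range}, $\sigma\le c_0H^2(\CF+1)\sqrt{\CH C_\mu}$, which gives the stated bound. \qed

\end{document}
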